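\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,xspace,fullpage,hyperref}
\usepackage[round,comma]{natbib}

\newcommand{\E}{{\mathbf E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\pmn}{\{-1,1\}^n}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\cnd}{\mathrm{cond}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\confident}{{\tt Confident}\xspace}
\newcommand{\prune}{{\tt Prune}\xspace}
\newcommand{\shortlearn}{{\tt ShortLearn}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}

\title{Learning Thresholds of Terms with Large Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
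\maketitle

\begin{abstract}
Fourier algorithms for learning DNF expressions with membership queries extend to linear thresholds of terms, in time polynomial in the total weight of the threshold \citep{Jackson:97,Feldman:12}. That weight can be exponential for two different reasons: the coefficients may span many orders of magnitude, or they may nearly cancel. We ask whether the first of these is an obstacle to learning, and show that it is not.

Over any constant-bounded product distribution, we learn $\sgn(\sum_{j\le s} w_jt_j)$, for terms $t_j$ of any length and real weights $w_j$ of any size, in time $\poly(n,s,\kappa,1/\eps)$. Here $\kappa$ is the expected square root of the condition number $\sum_j|w_jt_j(x)|/|\sum_jw_jt_j(x)|$. It follows that \emph{every} threshold of terms becomes learnable in polynomial time once its negative weights are multiplied by a single random number in $[1,1+1/\poly(n)]$. With no perturbation, every weighted average $\sum_jw_jb_jt_j/\sum_jw_jt_j$ with arbitrary positive weights is learnable in polynomial time from its values. We also prove that approximate agreement with the Fourier spectrum, which suffices for small weights, does not suffice here. Our algorithm instead reconstructs the target one scale at a time. An algebraic pruning step, which uses no labels, prevents errors from growing between scales.
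\end{abstract}

\section{Introduction}
The main positive result on learning DNF expressions is the algorithm of \citet{Jackson:97}, which uses membership queries and runs in polynomial time over constant-bounded product distributions. \citet{KalaiST:09} later showed that the heavy low-degree Fourier coefficients of the target already contain all the information that is needed. \citet{Feldman:12} gave a simple explanation: any function with range $[-1,1]$ whose spectrum is close to that of a DNF is itself close to the DNF, and such a function is easy to construct.

This explanation applies well beyond an OR of terms. Let
\begin{equation}\label{eq:intro}
f(x)=\sgn\big(w_1t_1(x)+\cdots+w_st_s(x)\big),
\end{equation}
where the $t_j$ are $\{0,1\}$-valued terms. Scale the weights so that the sum always has magnitude at least $1$, and put $W=\sum_j|w_j|$. Then $f$ can be reconstructed from its spectrum in time $\poly(n,W,1/\eps)$ \citep[Th.~3.9 and 4.2]{Feldman:12}.

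Functions of the form (\ref{eq:intro}) include sparse polynomial threshold functions over $\{0,1\}^n$ and weighted votes of decision trees. For them $W$ can be exponential in $s$, and the algorithms that do not depend on $W$ are much slower. Linear programming takes time $n^{O(d)}$ when all terms have length at most $d$, which is quasi-polynomial already for $d=\log n$. For sparse polynomial threshold functions of unrestricted degree, \citet{HellersteinServedio:07} gave a subexponential algorithm.

The parameter $W$ charges for two things. One is \emph{range}: different inputs are decided by weights of very different sizes. The other is \emph{cancellation}: on a single input, large contributions of opposite signs leave a tiny remainder. A decision list has an exponential range and almost no cancellation. A more typical example has weights $\pm(1+1/\sqrt s)^j$. Their range is $2^{\Theta(\sqrt s)}$, but about $\sqrt s$ weights are comparable to any given one, so there is no place to cut the sum into dominant and negligible parts. This leads to our question.
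\begin{quote}
\emph{Does learning a threshold of terms have to pay for the range of its weights, or only for cancellation?}
\end{quote}

\subsection{Our Results}
We show that the range is free. Cancellation is measured by the usual condition number of a sum, which we average over the input distribution:
$$\cnd(x)=\frac{\sum_j|w_jt_j(x)|}{|\sum_jw_jt_j(x)|},\qquad \kappa=\E\Big[\sqrt{\cnd(x)}\Big].$$
We always have $\kappa\le\sqrt W$, and $\kappa$ can be constant when $W$ is exponential. Our main result (Th.~\ref{th:main}) is an algorithm that learns (\ref{eq:intro}) over any constant-bounded product distribution in time $\poly(n,s,\kappa,1/\eps)$. Its queries are non-adaptive, and the terms may have any length. The theorem also allows each $t_j$ to be replaced by a small integer combination of terms. Cancellation inside such a combination is not charged.

Unlike a large range, severe cancellation is fragile. This gives two results that make no assumption on the weights.
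\begin{itemize}
\item Take any function (\ref{eq:intro}) and multiply its negative weights by one random number in $[1,1+\sigma]$. The result is learnable in time $\poly(n,s,1/\sigma,1/\eps)$. The same holds if each weight is perturbed by its own independent factor (Cor.~\ref{cor:smooth}).
\item Every function $\sum_jw_jb_jt_j/\sum_jw_jt_j$ with $w_j>0$ and $b_j\in[0,1]$ is learnable from value queries in time $\poly(n,s,1/\eps)$ (Cor.~\ref{cor:average}). An example is the posterior probability of a label in a labeled mixture of subcubes.
\end{itemize}
We know of no earlier polynomial-time algorithm for either problem, even for terms of length $O(\log n)$. Over the uniform distribution we obtain a similar extension of Jackson's theorem on thresholds of parities (Th.~\ref{th:parity}). Our results do not cover unperturbed thresholds with superpolynomial $\kappa$, and that case remains open.

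The structural inequality of \citet{Feldman:12} cannot give these results. We exhibit an $f$ with $\cnd\le3$ everywhere, and a bounded $g$ at distance at least $1/s$ from it, whose Fourier coefficients all agree to within $s^{-\omega(1)}$ (Th.~\ref{th:lower}).

Our algorithm therefore works through the weights in decreasing order. In each round it collects the spectrum of $f$ on the region not yet classified, and classifies the points on which it can be confident. The difficulty is that each round misses a few of the points that it should have classified. These act as noise at the next scale, and the bound on their mass grows by a polynomial factor per round. On its own this allows only a constant number of rounds.

The key observation is that the points which should remain form the zero set of low-degree polynomials. We show that any set that is nearly contained in such a zero set can be pruned until the exceptional part is as small as desired, without knowing the polynomials (Lemma~\ref{lem:prune}). A second reconstruction then replaces the pruned set by one with a short description. Every round thus starts with the same amount of noise.

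\medskip\noindent{\bf Related work.}
Our reconstruction step is the algorithm of \citet[Th.~4.3]{Feldman:12} with a different projection function. Its guarantee is in the spirit of reliable learning \citep{KalaiKM:09}. Classifying a confident region and continuing on the rest goes back to \citet{Rivest:87} and, for halfspaces, to \citet{BlumFKV:98}. Both work with an explicit list of features, which here would be superpolynomially long.

The pruning step borrows two devices from local correction of low-degree polynomials on the cube: hashing the coordinates to a few buckets \citep{BafnaSS:20} and reducing error by hypercontractivity \citep{AmireddyBPSS:24}. There one queries a corrupted polynomial, whereas we have access only to a set. \citet{LovettWZ:20} combined hypercontractivity with mild random restrictions to compress decision lists. To pass from short terms to arbitrary terms we use the two-block case of the Cartesian grid, which \citet{Gheorghiu:26} used for agnostic learning of DNF. Our negative result builds on the weight-doubling argument of \citet{Beigel:94}.

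\medskip\noindent{\bf Organization.}
Section~\ref{sec:structural} develops the properties of the condition number. Section~\ref{sec:construct} presents the algorithm and Section~\ref{sec:applications} its applications.

\section{Preliminaries}
Logarithms are base 2, $\one_R$ is the indicator of a set $R$, and $P_1(\alpha)$ is the point of $[-1,1]$ closest to $\alpha$. A function is \emph{bounded} if its range lies in $[-1,1]$. A \emph{term} is a $\{0,1\}$-valued AND of literals on $\pmn$, and the empty term is the constant $1$. A \emph{$(d,W)$-polynomial} is a real linear combination of terms of length at most $d$ whose coefficients have total magnitude at most $W$.

\medskip\noindent{\bf Product distributions.}
Fix a constant $c\in(0,1]$. Throughout, $D_\mu$ is a known \emph{$c$-bounded} product distribution, meaning that its vector of means $\mu$ lies in $[-1+c,1-c]^n$. Probabilities over $x$ refer to $D_\mu$, and we write $\mu(R)=\pr[x\in R]$. The exponents in $\poly(\cdot)$ may depend on $c$. We count arithmetic operations on reals at unit cost.

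A pair $(x,y)$ is \emph{$\rho$-correlated} if $x\sim D_\mu$ and each $y_i$, independently, equals $x_i$ with probability $\rho$ and is resampled otherwise. Let $T_\rho g(x)=\E[g(y)\mid x]$. The General Hypercontractivity Theorem \citep[Ch.~10]{ODonnell:14} gives $\|T_\sigma g\|_2\le\|g\|_{4/3}$ for $0\le\sigma\le(c/2)^{1/4}/\sqrt3$. Taking $g=\one_B$ and $\sigma=\sqrt\rho$, we get for every set $B$ and every $\rho$-correlated pair
\begin{equation}\label{eq:sse}
\pr[x\in B,\ y\in B]\le\mu(B)^{3/2}\qquad\mbox{whenever }0\le\rho\le\rho_c:=\sqrt{c/2}\,/3 .
\end{equation}

\noindent{\bf PAC learning.}
The learner has membership queries to $f$ and outputs a hypothesis $h$ that can be evaluated without queries, within the learner's time bound. The \emph{error} of $h$ is $\pr[h(x)\ne f(x)]$. We often bound the expected error over the learner's coins; expected error $\eps\delta$ gives error at most $\eps$ with probability $1-\delta$. Accuracy parameters lie in $(0,1/2]$. Every algorithm is stopped at its stated time bound, so that bound holds whatever answers it receives. We call the queries \emph{oblivious} if they depend only on the learner's parameters and coins, and each one is distributed according to $D_\mu$.

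\medskip\noindent{\bf Fourier transform.}
The functions $\phi_a(x)=\prod_{i\in a}(x_i-\mu_i)/\sqrt{1-\mu_i^2}$, for $a\subseteq[n]$, form an orthonormal basis and satisfy $|\phi_a|\le(2/c)^{|a|/2}$. We write $\hat F(a)=\E[F\phi_a]$ and $B_d=\{a:|a|\le d\}$, and $\hat F(B_d)$ is the vector of coefficients indexed by $B_d$. A term of length at most $d$ has at most $2^d$ nonzero coefficients and $L_2$ norm at most $1$. Hence every $(d,W)$-polynomial $p$ has degree at most $d$ and
\begin{equation}\label{eq:norms}
\max_x|p(x)|\le W,\qquad \|\hat p\|_1\le2^{d/2}W .
\end{equation}
We collect coefficients with the sieve of \citet{BshoutyMOS:05}. The short proof of the version we need is in Appendix~\ref{sec:app}.

\begin{theorem}[Sieve]\label{th:sieve}
Given $d,\theta,\delta$ and oblivious queries to a bounded function $F$, one can compute in time $\poly(n,2^d,1/\theta,\log(1/\delta))$ the list of nonzero entries of a vector $\tilde F(B_d)$ such that, with probability at least $1-\delta$, $\|\hat F(B_d)-\tilde F(B_d)\|_\infty\le\theta$.
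\end{theorem}

\section{Structural Conditions for Large Weights}\label{sec:structural}
We start by defining the representations that we learn.

\begin{definition}
A \emph{form} is a linear combination of terms with nonzero integer coefficients. Its \emph{size} is the sum of the magnitudes of these coefficients. A \emph{representation} of a boolean function $f$ is a sum $p=\sum_{j\le k}w_jv_j$ of forms $v_j$ with nonzero real weights $w_j$, such that $p$ never vanishes and $f=\sgn(p)$. Its \emph{size} is the total size of its forms, and we define
$$\cnd(x)=\frac{\sum_j|w_jv_j(x)|}{|p(x)|},\qquad\kappa(p)=\E\Big[\sqrt{\cnd(x)}\Big].$$
\end{definition}

A representation of size $s$ has at most $s$ forms and at most $s$ terms. The weights $w_j$ do not enter the size. An ordinary threshold of $s$ terms is the case in which every form is a single term.

\begin{remark}\label{rem:lex}
Let $v_1,\ldots,v_k$ be forms of total size $s$ with no common zero, and let $f(x)$ be the sign of the first nonzero $v_j(x)$. We call $f$ a \emph{lexicographic threshold}. The weights $w_j=(2s)^{-j}$ represent $f$ with $\cnd\le3$ everywhere: the first nonzero summand has magnitude at least $w_j$, and the later ones total at most $w_j/2$. Decision lists are the case $v_j=\pm t_j$.
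\end{remark}

The next lemma says that, after the larger summands have vanished, a well-conditioned representation looks like one of small weight.

\begin{lemma}\label{lem:layers}
Let $f$ have a representation of size at most $s$ with terms of length at most $d$, and let $\Gamma\ge1$. There are sets $\pmn=Z_0\supseteq Z_1\supseteq\cdots\supseteq Z_s=\emptyset$ such that for each $j\in[s]$:
\begin{enumerate}
\item $Z_j$ is the common zero set of some polynomials of degree at most $d$.
\item Some $(2d,s^2)$-polynomial $u_j$ is $0$ on $Z_j$ and at least $1$ elsewhere.
\item Some $(d,s\Gamma)$-polynomial $p_j$ satisfies $fp_j\ge0$ on $Z_{j-1}$, and $f(x)p_j(x)\ge1$ for every $x\in Z_{j-1}\setminus Z_j$ with $\cnd(x)\le\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Order the summands so that $|w_1|\ge\cdots\ge|w_k|$. For $j\le k$ put
$$Z_j=\{x:v_1(x)=\cdots=v_j(x)=0\},\qquad u_j=\sum_{i\le j}v_i^2,\qquad p_j=\frac{\Gamma}{|w_j|}\sum_{i\ge j}w_iv_i .$$
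Part 1 is immediate. Part 2 holds because forms take integer values and a product of two terms is a term or $0$. The bound on the coefficients of $p_j$ follows from $|w_i|\le|w_j|$ for $i\ge j$. On $Z_{j-1}$ we have $fp_j=\Gamma|p|/|w_j|$. If in addition $x\notin Z_j$, then $|v_j(x)|\ge1$ and so $|p(x)|\ge|w_j|/\cnd(x)$. This proves part 3. Finally, $Z_k=\emptyset$ since $p$ never vanishes. For $j>k$ take $Z_j=\emptyset$, $u_j=1$ and $p_j=0$.
\end{proof}

We now show that a slight relative change of the weights makes any representation well-conditioned. If $\lambda$ is uniform on an interval of length $\sigma$, then for every real $r$,
\begin{equation}\label{eq:smallball}
\E_\lambda\big[|\lambda-r|^{-1/2}\big]\le\frac1\sigma\int_{-\sigma/2}^{\sigma/2}|t|^{-1/2}dt=\sqrt{8/\sigma}.
\end{equation}

\begin{lemma}\label{lem:perturb}
Let $p$ be a representation of size $s$ and let $\sigma\in(0,1]$. Let $\lambda,\lambda_1,\lambda_2,\ldots$ be independent and uniform in $[1,1+\sigma]$.
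\begin{enumerate}
\item If every form is a single term and $p'$ is obtained by multiplying the negative weights by $\lambda$, then $\E[\kappa(p')]\le7/\sqrt\sigma$.
\item If $p'$ is obtained by multiplying each $w_j$ by $\lambda_j$, then $\E[\kappa(p')]\le4\sqrt{s/\sigma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $p'$ almost surely never vanishes. It suffices to bound the expectation of $\sqrt{\cnd(x)}$ for a fixed $x$.

In part 1 write $p'(x)=p^+-\lambda p^-$, where $p^+$ and $p^-$ are the total magnitudes of the positive and negative summands of $p(x)$. If $p^-=0$ then $\cnd(x)=1$. Otherwise, with $r=p^+/p^-$,
$$\cnd(x)=\frac{r+\lambda}{|r-\lambda|}\le1+\frac4{|r-\lambda|},$$
and (\ref{eq:smallball}) gives the bound $1+2\sqrt{8/\sigma}\le7/\sqrt\sigma$.

In part 2 choose $j$ maximizing $m=|w_jv_j(x)|$. The numerator of $\cnd(x)$ is at most $2sm$. The denominator is $m|\lambda_j-r|$ for some $r$ independent of $\lambda_j$. Now (\ref{eq:smallball}) gives $\sqrt{2s}\sqrt{8/\sigma}$.
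\end{proof}

Over the uniform distribution, a threshold of terms of total weight $W$ satisfies $\E|f-g|\le W\|\hat f-\hat g\|_\infty$ for every bounded $g$ \citep[Lemma~3.3]{Feldman:12}. No such inequality holds with $\poly(s,\kappa)$ in place of $W$, even up to an inverse-polynomial additive error.

\begin{theorem}\label{th:lower}
Let $\ell$ be a sufficiently large integer and let $1\le t\le\sqrt\ell$ be an integer. There are a decision list $f$ with $s$ terms of length at most $\ell$, where $2^\ell\le s\le6\ell2^\ell$, and a bounded $g$ such that, over the uniform distribution,
$$\E|f-g|\ge\ell^{-10t^2}\qquad\mbox{and}\qquad\|\hat f-\hat g\|_\infty\le2^{-t\ell/2}.$$
In particular, $t=\lfloor\sqrt{\ell/(10\log\ell)}\rfloor$ gives $\E|f-g|\ge1/s$ and $\|\hat f-\hat g\|_\infty\le s^{-\Omega(\sqrt{\log s/\log\log s})}$.
\end{theorem}
\begin{proof}
Put $r=5t^2$, $k=t\ell+1$, and $H(y)=(-1)^{\max_iy_i}$ for $y\in[k]^r$. We claim that some distribution $\pi$ on $[k]^r$ satisfies $|\E_\pi[HJ]|\le2^{-t\ell}$ for every bounded $J$ that depends on at most $t$ coordinates.

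If not, the minimax theorem gives a convex combination $P$ of such functions with $HP>2^{-t\ell}$ everywhere. Let $A_j$ be the maximum of $|P(y)|$ over $y$ with $\max_iy_i=j$. Since $A_1>2^{-(k-1)}$ and $A_k\le1$, some $j$ has $A_{j+1}<2A_j$. Take $y$ attaining $A_j$. For $b\in\{0,1\}^r$, let $y^b$ be $y$ with the coordinates selected by $b$ replaced by $j+1$. The function $b\mapsto(-1)^{j+1}P(y^b)/A_j$ has degree at most $t$, equals $-1$ at $b=0$, and lies in $[0,2]$ elsewhere. Symmetrizing gives a univariate polynomial of degree at most $t$ with values in $[-1,2]$ on $\{0,\ldots,r\}$ and derivative at least $1$ somewhere in $[0,1]$. Any polynomial with these last two properties has degree at least $\sqrt{r/4}$, by the Ehlich--Zeller and Rivlin--Cheney bound \citep[see][]{NisanSzegedy:94}. As $\sqrt{r/4}>t$, the claim follows.

Now let $L=\lfloor2^\ell/k\rfloor$. For each \emph{group} $i\in[r]$ and \emph{color} $j\in[k]$ take $L$ terms of length $\ell$, all on disjoint sets of variables. Let $f(x)=(-1)^j$, where $j$ is the largest color of a satisfied term, and let $f(x)=1$ if no term is satisfied. This is a decision list with $rkL+1$ terms. Say that $x$ has \emph{type} $y$ if in each group $i$ exactly one term is satisfied and its color is $y_i$. Every type has the same probability
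$$\zeta=\big(L2^{-\ell}(1-2^{-\ell})^{kL-1}\big)^r\ge(2ek)^{-r}\ge\ell^{-10t^2}.$$
Let $g(x)=(1-\pi(y))f(x)$ if $x$ has type $y$, and $g(x)=f(x)$ if $x$ has no type. Then $\E|f-g|=\zeta$ and
$$\hat f(a)-\hat g(a)=\zeta\cdot\E_{y\sim\pi}\Big[H(y)\prod_{i\le r}m_i(y_i)\Big],$$
where $m_i(y_i)$ is the conditional mean, given the type, of the part of the parity $\phi_a$ in group $i$.

If $a$ misses group $i$, then $m_i\equiv1$. Otherwise fix a term of that group whose variables meet $a$. It is the satisfied term with probability at most $1/L$. Given that another term is the satisfied one, its variables are independent of the rest and contribute a factor of magnitude $1/(2^\ell-1)$. So $|m_i|\le2/L\le2^{-\ell/2}$. This proves the bound when $a$ meets more than $t$ groups, and the claim proves it in the remaining case.
\end{proof}

A decision list written with weights $\pm4^{-j}$ computes the same function after either perturbation of Lemma~\ref{lem:perturb}. So these perturbations do not remove the obstacle in Theorem~\ref{th:lower}.

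\section{Construction of the Hypothesis}\label{sec:construct}
We first describe the two subroutines. We then combine them into a learner for short terms, and finally remove the restriction on length.

\subsection{Confident Predictions from the Spectrum}
We will predict $\sgn(q(x))$ wherever a polynomial $q$ has magnitude at least $1$. The lemma below makes these predictions almost always correct. It also makes them cover almost every point at which a consistent polynomial of small weight has a margin.

\begin{lemma}\label{lem:confident}
Let $F:\pmn\to\{-1,0,1\}$ have support $R$. There is an algorithm \confident that, given $d$, parameters $\eta,\tau\in(0,1/2]$, a membership oracle for $R$ and oblivious queries to $F$, runs in time $\poly(n,2^d,1/\eta,1/\tau)$ and outputs an explicit polynomial $q$. With probability at least $1-\eta$:
\begin{enumerate}
\item $\pr[Fq\le-1]\le\eta$;
\item for every $W$ and every $(d,W)$-polynomial $p$,
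$$\pr[Fp\ge1\mbox{ and }Fq<1]\le\frac W\eta\big(\tau+4\,\pr[Fp<0]\big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
We use a projection that reaches its extreme values slowly:
$$\psi(t)=(1-\eta)P_1(t)+\eta P_1(\eta t),\qquad\Psi(t)=\int_0^t\psi(u)\,du .$$
The function $\psi$ is odd, nondecreasing, bounded and $1$-Lipschitz. Since $\int_0^\infty(1-\psi)=(1-\eta)/2+1/2\le1$, we have $\Psi(t)+1\ge|t|$.

Let $\gamma=\tau2^{-d/2}/10$. Use Theorem~\ref{th:sieve} to obtain $\tilde F(B_d)$ to accuracy $\gamma$; this is the only access to $F$. Start with $r\equiv0$ and repeat the following step. Put $g=\one_R\cdot\psi(r)$ and compute $\tilde g(B_d)$ to accuracy $\gamma$, again by Theorem~\ref{th:sieve}. If some $a\in B_d$ has $|\tilde F(a)-\tilde g(a)|>3\gamma$, add $b\gamma\phi_a$ to $r$, where $b=\sgn(\tilde F(a)-\tilde g(a))$. Otherwise stop and output $q=2\eta r$.

Suppose that all estimates are accurate, and consider the potential
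$$E(r)=\E\big[\one_R\,(\Psi(r)+1-Fr)\big]\ \ge\ \E\big[\one_R\,(|r|-Fr)\big]\ \ge\ 0 .$$
Initially $E(r)\le1$. At an update we have $b(\hat F(a)-\hat g(a))>\gamma$. Because $\psi$ is $1$-Lipschitz,
$$E(r+b\gamma\phi_a)-E(r)\le b\gamma\big(\hat g(a)-\hat F(a)\big)+\tfrac12\gamma^2\E[\phi_a^2]\le-\gamma^2/2 .$$
So there are at most $2/\gamma^2$ updates, and it suffices to run each sieve with failure probability $\eta/(2/\gamma^2+2)$. At termination $E(r)\le1$ and $\|\hat F(B_d)-\hat g(B_d)\|_\infty\le5\gamma$.

Where $Fq\le-1$ we have $|r|-Fr\ge1/\eta$. Part 1 now follows from $E(r)\le1$.

For part 2, (\ref{eq:norms}) gives $\E[(F-g)p]\le5\gamma2^{d/2}W=\tau W/2$. At every point $(F-g)p=(1-Fg)\cdot Fp$ and $0\le1-Fg\le2$. At a point of $R$ with $Fq<1$ we have $Fr<1/(2\eta)$, and hence $Fg=\psi(Fr)\le1-\eta/2$. Therefore
$$\frac\eta2\,\pr[Fp\ge1\mbox{ and }Fq<1]-2W\,\pr[Fp<0]\le\E[(F-g)p]\le\frac{\tau W}2,$$
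which is part 2.
\end{proof}

\subsection{Pruning a Set toward an Unknown Zero Set}
The factor $W/\eta$ in Lemma~\ref{lem:confident} is the growth of noise that we must undo. Call the common zero set of a family of polynomials of degree at most $d$ a \emph{degree-$d$ variety}. We keep a point of $R$ only if the vanishing of a polynomial on certain other points of $R$ forces it to vanish at this point too. Most points of any set pass this test, by a dimension count. A point outside a variety can pass only with the help of a second such point, which is unlikely if these points are rare.

\begin{lemma}\label{lem:step}
There is an integer $A=A(c)$ with the following property. For all integers $\ell\ge d\ge1$ one can sample, in time $\poly(n,2^\ell)$, a rule that assigns to each set $R$ a subset $R'\subseteq R$. Membership in $R'$ is decided in time $\poly(n,2^\ell)$ with at most $2^{2A\ell}$ queries to $R$. For every $R$ and every degree-$d$ variety $Z$,
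$$\E[\mu(R\setminus R')]\le2^{-2\ell}\qquad\mbox{and}\qquad\E[\mu(R'\setminus Z)]\le2^{2A\ell}\,\mu(R\setminus Z)^{3/2}.$$
\end{lemma}
\begin{proof}
Let $Q=\lceil8^{1/\rho_c}\rceil$, $A=\lceil\log Q\rceil+2$ and $m=A\ell$. A word in $[Q]^m$ agrees in more than $\rho_cm$ positions with at most $2^mQ^{(1-\rho_c)m}\le Q^m/4^m$ words. So we can greedily choose a code $\mathcal C\subseteq[Q]^m$ of $4^m=2^{2A\ell}$ words, any two of which agree in at most $\rho_cm$ positions. For $z\in\mathcal C$, let $e(z)$ be the vector of indicators $\one[z_I=\nu]$, over all $I\subseteq[m]$ of size $d$ and all $\nu\in[Q]^I$. Its dimension is at most $2^mQ^d$.

The rule consists of a uniformly random map $b:[n]\to[m]$, a uniformly random $z^*\in\mathcal C$, and points $y^1,\ldots,y^Q\sim D_\mu$, all independent. Given $x$, define a table $Y$ and points $x^z$, for $z\in\mathcal C$, by
$$Y(i,u)=\begin{cases}x_i&\mbox{if }u=z^*_{b(i)},\\ y^u_i&\mbox{otherwise,}\end{cases}\qquad\qquad x^z_i=Y(i,z_{b(i)}).$$
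Note that $x^{z^*}=x$. Let $G=\{z\in\mathcal C:x^z\in R\}$. Call $z\in G$ \emph{isolated} if $e(z)$ is not in the linear span of $\{e(z'):z'\in G\setminus\{z\}\}$. We put $x$ in $R'$ if $x\in R$ and $z^*$ is not isolated. Gaussian elimination decides this in the stated time.

Let $x\sim D_\mu$. For every value of $(b,z^*)$, the columns of $Y$ are independent samples from $D_\mu$. Hence $z^*$ is independent of $(b,Y)$, and this pair determines $G$. The vectors of the isolated words are linearly independent. So $z^*$ is isolated with probability at most $2^mQ^d/4^m\le2^{-2\ell}$. This is the first inequality.

Now let $B=R\setminus Z$ and suppose that $x\in R'\setminus Z$. Some polynomial $v$ of degree at most $d$ vanishes on $Z$ and has $v(x)\ne0$. Each monomial of $v$, evaluated at $x^z$, depends on at most $d$ positions of $z$. Thus $v(x^z)$ is a linear function of $e(z)$. As $z^*$ is not isolated, some $z\in G\setminus\{z^*\}$ must have $v(x^z)\ne0$. Both $x$ and $x^z$ then lie in $B$.

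For fixed $z\ne z^*$, the pair $(x,x^z)$ is $\rho$-correlated over the choice of $x$, $b$ and $y^1,\ldots,y^Q$, where $\rho\le\rho_c$ is the fraction of positions in which $z$ and $z^*$ agree. The second inequality follows from (\ref{eq:sse}) and a union bound over $z$.
\end{proof}

We iterate this step with growing $\ell$. It is important that the hypothesis of the next lemma does not involve the target accuracy $\tau$.

\begin{lemma}\label{lem:prune}
There are a constant $C=C(c)$ and an algorithm \prune with the following property. Given $d\ge1$ and $\eta,\tau\in(0,1/2]$, it samples a rule $R\mapsto R'\subseteq R$. Sampling the rule, and deciding membership in $R'$ with an oracle for $R$, take time $\poly(n,1/\tau)$. If $Z$ is a degree-$d$ variety and $\mu(R\setminus Z)\le(\eta2^{-d})^C$, then with probability at least $1-\eta$,
$$\mu(R\setminus R')\le\eta\qquad\mbox{and}\qquad\mu(R'\setminus Z)\le\tau .$$
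\end{lemma}
\begin{proof}
Let $K=4(2A+1)$ and $C=5K$. Put $\ell_0=d+\lceil\log(1/\eta)\rceil+7$ and $\ell_{i+1}=\lfloor5\ell_i/4\rfloor$. Then $\ell_0\le5(d+\log(1/\eta))$ and $\ell_{i+1}\ge9\ell_i/8$. Start with $R^0=R$. While $\ell_i<\log(1/\tau)$, obtain $R^{i+1}$ from $R^i$ by Lemma~\ref{lem:step} with $\ell=\ell_i$ and fresh coins. Let $R'$ be the last set.

We maintain $\mu(R^i\setminus Z)\le2^{-K\ell_i}$, which holds for $i=0$ by hypothesis. By Markov's inequality, except with probability $2^{1-\ell_i}$, step $i$ removes mass at most $2^{-\ell_i}$ and leaves
$$\mu(R^{i+1}\setminus Z)\le2^{(2A+1)\ell_i}\,2^{-3K\ell_i/2}=2^{-5K\ell_i/4}\le2^{-K\ell_{i+1}}.$$
The total failure probability and the total mass removed are each at most $2^{2-\ell_0}\le\eta$. The stopping rule gives $\mu(R'\setminus Z)\le\tau$. The values $\ell_i$ that are used sum to at most $9\log(1/\tau)$. So the recursive membership test makes at most $\tau^{-18A}$ calls at each level, each with overhead $\poly(n,1/\tau)$.
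\end{proof}

\subsection{Learning with Short Terms}
Given $s$, $d\ge1$ and $\eps$, define
\begin{equation}\label{eq:alpha}
\eta=\frac\eps{4s},\qquad\alpha=\alpha(s,d,\eps)=\frac\eta8\,(\eta2^{-d})^C .
\end{equation}

\begin{theorem}\label{th:short}
There is an algorithm \shortlearn that, given $s,d,\eps$ and $\Gamma\ge1$, makes oblivious queries to $f$ and runs in time $\poly(n,s,2^d,\Gamma,1/\eps)$. Suppose that $f$ has a representation of size at most $s$, with terms of length at most $d$, such that $\pr[\cnd(x)>\Gamma]\le\alpha(s,d,\eps)$. Then, with probability at least $1-\eps$, the output has error at most $\eps$.
\end{theorem}
\begin{proof}
Put $\beta=\alpha/(s\Gamma)$, $\tau=\beta\eta/(6s^2)$ and $R_0=\pmn$. Round $j=1,\ldots,s$ has three steps.
\begin{enumerate}
\item {\bf Predict.} Run \confident on $F=f\cdot\one_{R_{j-1}}$ with parameters $(d,\eta,\beta)$ to get $q_j$. Let $S_j=\{x\in R_{j-1}:|q_j(x)|<1\}$.
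\item {\bf Prune.} Apply \prune to $S_j$ with parameters $(d,\eta,\tau)$ to get $S_j'\subseteq S_j$.
\item {\bf Compress.} Run \confident on $F'=1-2\cdot\one_{S'_j}$ with parameters $(2d,\eta,\tau)$ to get $q'_j$. Let $R_j=\{x\in S_j:q'_j(x)<1\}$.
\end{enumerate}
The hypothesis is $\sgn(q_j(x))$ if $x\in R_{j-1}\setminus S_j$ for some $j$, and $1$ otherwise.

Membership in $S_j$ or $R_j$ is decided by evaluating at most $2j$ explicit polynomials. The recursive test for $S'_j$ is used only within round $j$, so its cost is not compounded across rounds. This gives the running time. Only step 1 queries $f$. Its query points do not depend on $F$, so an independent batch for each round can be drawn in advance.

Let $Z_j,u_j,p_j$ be as in Lemma~\ref{lem:layers}. We prove by induction that, as long as no subroutine fails,
\begin{equation}\label{eq:invariant}
\mu(R_j\setminus Z_j)\le\beta .
\end{equation}
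This is trivial for $j=0$. Assume it for $j-1$.

In step 1, $Fp_j<0$ is possible only on $R_{j-1}\setminus Z_{j-1}$. Lemma~\ref{lem:confident} therefore gives
$$\pr[Fp_j\ge1\mbox{ and }Fq_j<1]\le5s\Gamma\beta/\eta=5\alpha/\eta .$$
A point of $S_j\setminus Z_j$ lies outside $Z_{j-1}$, or has $\cnd(x)>\Gamma$, or belongs to this event. Hence
$$\mu(S_j\setminus Z_j)\le\beta+\alpha+5\alpha/\eta\le(\eta2^{-d})^C .$$
So Lemma~\ref{lem:prune} applies in step 2, and yields $\mu(S_j\setminus S'_j)\le\eta$ and $\mu(S'_j\setminus Z_j)\le\tau$.

In step 3, $F'u_j<0$ holds exactly on $S'_j\setminus Z_j$. A point of $R_j\setminus Z_j$ either lies in $S'_j$, or has $F'u_j\ge1$ and $F'q'_j<1$. By Lemma~\ref{lem:confident},
$$\mu(R_j\setminus Z_j)\le\tau+5s^2\tau/\eta\le\beta,$$
which proves (\ref{eq:invariant}). Each of the $3s$ calls fails with probability at most $\eta$ given that the earlier ones succeeded. So all succeed with probability at least $1-\eps$.

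It remains to add up the errors. The wrong predictions of round $j$ lie in $\{Fq_j\le-1\}$, which has mass at most $\eta$. The discarded set $S_j\setminus R_j$ is contained in $(S_j\setminus S'_j)\cup\{F'q'_j\le-1\}$, which has mass at most $2\eta$. Finally $\mu(R_s)\le\beta$, because $Z_s=\emptyset$. The total is at most $3s\eta+\beta\le\eps$.
\end{proof}

\subsection{Terms of Any Length}
For DNF one ignores the terms longer than $d$, because they are rarely satisfied. Here that is not enough: their total probability may far exceed the amount $(\eta2^{-d})^C$ that \prune tolerates. However, fixing a random half of the variables is likely to falsify all long terms outright. We can thus learn $f$ on a random subcube, and a two-block grid combines these subcubes into one hypothesis.

\begin{theorem}\label{th:main}
For every constant $c\in(0,1]$ there is an algorithm with the following guarantee. It is given a $c$-bounded $\mu$, parameters $s$, $\kappa\ge1$ and $\eps$, and membership queries to a function $f$ that has a representation $p$ of size at most $s$ with $\kappa(p)\le\kappa$. It makes non-adaptive queries, runs in time $\poly(n,s,\kappa,1/\eps)$, and outputs a hypothesis with expected error at most $\eps$.
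\end{theorem}
\begin{proof}
For $\xi\in(0,1/2]$, let $\mathcal L_\xi$ be \shortlearn with accuracy $\xi$ and
$$d=\lceil(4/c)\ln(s/\xi)\rceil,\qquad\Gamma=\Big(\frac{\kappa}{\xi\,\alpha(s,d,\xi)}\Big)^2 .$$
This choice is possible because $\alpha$ does not depend on $\Gamma$. The running time of $\mathcal L_\xi$ is $\poly(n,s,\kappa,1/\xi)$.

Consider the following experiment. Fix each variable with probability $1/2$, to a value drawn from its marginal. Run $\mathcal L_\xi$ on the restricted function, and evaluate the output at a random point of the subcube. We claim that the prediction is wrong with probability at most $4\xi$.

Each literal is falsified by the restriction with probability at least $c/4$. So all terms longer than $d$ are falsified, except with probability $s(1-c/4)^d\le\xi$. In that case the restricted function has a representation of size at most $s$ with terms of length at most $d$, and $\cnd(x)$ is unchanged on the subcube. Next, $\pr[\cnd(x)>\Gamma]\le\kappa/\sqrt\Gamma=\xi\alpha$. So, except with probability $\xi$, this event has conditional probability at most $\alpha$ on the subcube. When both conditions hold, Theorem~\ref{th:short} bounds the probability of a wrong prediction by $2\xi$. This proves the claim.

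The learner splits $[n]$ uniformly at random into $I$ and $J$, and writes $x=(y,z)$ accordingly. It fixes the coins for one run of $\mathcal L_{\eps/8}$ on the variables in $J$, which we call the \emph{outer run}. These coins determine its queries $z^1,z^2,\ldots$. There are at most $N$ of them, for a bound $N=\poly(n,s,\kappa,1/\eps)$ independent of the split. For each $i$, the learner runs $\mathcal L_{\eps/(8N)}$ with fresh coins on the function $y\mapsto f(y,z^i)$, and stores the output $h_i$. All queries to $f$ are thus determined by the coins.

The hypothesis acts on $(y,z)$ as follows. It performs the outer run, answering the query $z^i$ with $h_i(y)$, and evaluates the resulting function at $z$. This takes polynomial time and needs no access to $f$.

Given the split, each $z^i$ is distributed according to the marginal of $D_\mu$ on $J$. By the claim, $\pr[h_i(y)\ne f(y,z^i)]\le\eps/(2N)$, where the probability is over all coins and $y$. Hence, except with probability $\eps/2$, the outer run receives exactly the answers of the function $f(y,\cdot)$. By the claim again, the run on those true answers errs at $z$ with probability at most $\eps/2$. A union bound completes the proof.
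\end{proof}

\section{Applications to Arbitrary Weights}\label{sec:applications}
\subsection{Smoothed Analysis of Thresholds of Terms}
Following \citet{SpielmanTeng:04}, we let an adversary choose the instance and then perturb its real parameters. In contrast to \citet{KalaiST:09}, we perturb the weights and leave the distribution fixed. The perturbation is relative, like a floating-point error. An additive perturbation proportional to the largest weight would swamp the small weights, whereas a relative one preserves all the scales.

\begin{corollary}\label{cor:smooth}
Let $\sum_{j\le s}w_jt_j$ be any nowhere vanishing real combination of terms, and let $\sigma\in(0,1]$. Perturb it in either of the two ways in Lemma~\ref{lem:perturb}, and let $f$ be the sign of the result. Over any $c$-bounded $D_\mu$, the function $f$ can be learned to error $\eps$ with membership queries in time $\poly(n,s,1/\sigma,1/\eps,1/\delta)$. The algorithm succeeds with probability at least $1-\delta$ over the perturbation and its own coins.
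\end{corollary}
\begin{proof}
By Lemma~\ref{lem:perturb} and Markov's inequality, the perturbed representation has $\kappa(p')\le14\sqrt{s/\sigma}/\delta$, except with probability $\delta/2$. Apply Theorem~\ref{th:main} with this bound and expected error $\eps\delta/2$.
\end{proof}

Each leaf of a decision tree is a term. So the corollary applies to the sign of a sum of decision trees with arbitrary real leaf values, with $s$ the total number of leaves.

\subsection{Learning Weighted Averages}
When real values are available the learner can choose the random threshold itself. This gives a worst-case result.

\begin{corollary}\label{cor:average}
Let $g=\sum_{j\le s}w_jb_jt_j/\sum_{j\le s}w_jt_j$, where $w_j>0$, $b_j\in[0,1]$, and every input satisfies some term $t_j$. Over any $c$-bounded $D_\mu$, given queries to $g$, one can find in time $\poly(n,s,1/\eps)$ a hypothesis $h$ with $\E|g-h|\le\eps$. The expectation is over $x$ and the learner's coins.
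\end{corollary}
\begin{proof}
Let $L=\lceil3/\eps\rceil$, draw $\xi$ uniformly from $[0,1]$, and put $\theta_i=(i-\xi)/L$ for $i\in[L]$. Almost surely, $p_i=\sum_jw_j(b_j-\theta_i)t_j$ is a representation of $f_i=\sgn(g-\theta_i)$. It has $\cnd(x)\le1/|g(x)-\theta_i|$. For a uniformly random $i$, the threshold $\theta_i$ is uniform in $[0,1]$. So (\ref{eq:smallball}) gives $\E[\kappa(p_i)]<3$, and $\kappa(p_i)\le9/\eps$ except with probability $\eps/3$.

Learn each $f_i$ by Theorem~\ref{th:main}, with $\kappa=9/\eps$ and expected error $\eps/3$, to get $h_i$. Output $h(x)=|\{i:h_i(x)=1\}|/L$. The same expression with $f_i$ in place of $h_i$ is within $1/L$ of $g(x)$. Thus $\E|g-h|\le1/L+2\eps/3\le\eps$.
\end{proof}

The query points are independent of $\xi$, and an additive error $\zeta$ in an answer changes its comparison with $\theta_i$ with probability at most $2\zeta L$. Values of inverse-polynomial precision therefore suffice.

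\subsection{Lexicographic Thresholds and Parities}
By Remark~\ref{rem:lex} and Theorem~\ref{th:main}, lexicographic thresholds of size $s$ are learnable in time $\poly(n,s,1/\eps)$. Such a function is a weighted vote of terms whose ties are passed to a second vote, then to a third, and so on for polynomially many stages.

Over the uniform distribution the forms can also be built from parities of any degree. The case $k=1$ of the following theorem is the result of \citet{Jackson:97} on thresholds of parities. The proof is in Appendix~\ref{sec:app}.

\begin{theorem}\label{th:parity}
Let $v_1,\ldots,v_k$ be nonzero integer combinations of parities with $\sum_j\|\hat v_j\|_1\le s$. Suppose that $p=\sum_jw_jv_j$ never vanishes and that $\kappa(p)\le\kappa$, with $\kappa(p)$ defined as before. Then $\sgn(p)$ can be learned with membership queries over the uniform distribution in time $\poly(n,s,\kappa,1/\eps)$.
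\end{theorem}

Remark~\ref{rem:lex} and part 2 of Lemma~\ref{lem:perturb} hold for these $v_j$ with the same proofs. So the theorem covers their lexicographic combinations, and their arbitrary combinations after perturbation.

\appendix
\section{Proofs of the Sieve and of the Generalization to Parities}\label{sec:app}

\noindent{\bf Proof of Theorem~\ref{th:sieve}:}
Draw a uniformly random $I\subseteq[n]$ and $x\sim D_\mu$, and obtain $y$ from $x$ by resampling the coordinates outside $I$. Then $\E[F(x)F(y)\mid I]=\sum_{b\subseteq I}\hat F(b)^2$, and so
$$\Lambda(a):=\E\big[F(x)F(y)(-1)^{|a\setminus I|}\big]=\sum_{b\supseteq a}2^{-|b|}\hat F(b)^2 .$$
In particular $\Lambda\ge0$ and $\sum_a\Lambda(a)=\E[F^2]\le1$.

Put $\theta'=\theta^22^{-d}$. By Hoeffding's inequality and a union bound, one sample of $\poly(n,2^d,1/\theta,\log(1/\delta))$ triples $(I,x,y)$ estimates $\Lambda(a)$ to within $\theta'/4$ and $\hat F(a)$ to within $\theta$, for all $a\in B_d$ at once, with probability at least $1-\delta$. These queries are oblivious.

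Search $B_d$ level by level, starting from $\emptyset$. Retain a set if its estimate of $\Lambda$ is at least $3\theta'/4$, and examine only the one-element extensions of retained sets. A retained set has $\Lambda\ge\theta'/2$, so there are at most $2/\theta'$ of them. If $a\in B_d$ and $|\hat F(a)|\ge\theta$, then every subset of $a$ has $\Lambda\ge\theta'$, and so $a$ is retained. Output the estimate of $\hat F(a)$ for the retained sets and $0$ for all others.\hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem~\ref{th:parity}:}
In place of $(d,W)$-polynomials, use functions of any degree with $\|\hat p\|_1\le W$. This norm bounds $\max_x|p(x)|$ and is submultiplicative, so parts 2 and 3 of Lemma~\ref{lem:layers} hold with the same proofs. Lemma~\ref{lem:confident} also holds, once the sieve is replaced by the algorithm of \citet{KushilevitzMansour:93}. That algorithm estimates the entire spectrum of a bounded function to within $\theta$ in time $\poly(n,1/\theta,\log(1/\delta))$.

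Put $d=\lceil\log(s+1)\rceil$. The only other property of the sets $Z_j$ that we used is Lemma~\ref{lem:step}. We prove it, with $A=8$, for the common zero set $Z$ of any subset of the $v_j$.

Let $m=8\ell$. Choose $y^1,\ldots,y^m\in\pmn$ and $z^*\in\{0,1\}^m$ uniformly and independently. For $z\in\{0,1\}^m$, let $x^z$ be the coordinatewise product of $x$ with all the $y^i$ for which $z_i\ne z_i^*$. Every parity satisfies
$$\phi_a(x^z)=\phi_a(x^{0})\prod_{i:\ \phi_a(y^i)=-1}(1-2z_i).$$
Modulo $2^d$, this is an integer polynomial in $z$ of degree less than $d$. Let $e(z)\in(\mathbb Z/2^d\mathbb Z)^D$ list the values of the multilinear monomials of degree less than $d$. Here $D\le\sum_{i\le\ell}\binom{8\ell}{i}\le22^\ell$. Define $G$, the isolated words and $R'$ as in Lemma~\ref{lem:step}, with the generated subgroup in place of the linear span. Testing membership amounts to solving a linear system modulo $2^d$, which takes time $\poly(2^\ell)$.

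For uniform $x$, the word $z^*$ is independent of $(x^0,y^1,\ldots,y^m)$, and hence of $G$. The vector of each isolated word at least doubles the subgroup generated by those of the preceding ones. So there are at most $dD$ isolated words, and
$$\E[\mu(R\setminus R')]\le dD/2^m\le(44/256)^\ell\le2^{-2\ell}.$$
If $x\in R'\setminus Z$, then some $v_j$ that vanishes on $Z$ has $0<|v_j(x)|\le s<2^d$. Modulo $2^d$, the value $v_j(x^z)$ is a linear function of $e(z)$. So $x^z\in R\setminus Z$ for some $z\ne z^*$. For each such $z$, the points $x$ and $x^z$ are independent and uniform. Hence $\E[\mu(R'\setminus Z)]\le2^m\mu(R\setminus Z)^2$, which is stronger than required.

Lemma~\ref{lem:prune} and the error and time bounds of Theorem~\ref{th:short} now follow as before. Run the algorithm of that theorem with $\Gamma=(\kappa/\alpha(s,d,\eps))^2$. Its hypothesis holds by Markov's inequality, and since $2^d\le2s+2$, it runs in time $\poly(n,s,\kappa,1/\eps)$.\hfill$\Box$

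\end{document}
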